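# A residual view of $\ell_2$ regularization and its path-following algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Liu (2021) showed that the $\ell_2$-regularized solution path of a convex loss solves an ordinary differential equation (ODE). They also showed that two homotopy algorithms approximate the whole path to suboptimality $\mathcal O(\epsilon)$, using $\mathcal O(\epsilon^{-1/2})$ Newton steps or $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ gradient steps. We give a short proof of these results, for the same algorithms and the same losses. It follows one quantity, the residual of the optimality condition. The ODE conserves the residual, and both algorithms keep it below a threshold that can be read off their step size rule. The argument also shows that $\mathcal O(\epsilon^{-1})$ gradient steps suffice, and it bounds the number of Newton steps for a class of losses that was left open.

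## 1 Introduction

Tuning a regularized estimator calls for its value at every level of regularization. Since this solution path is rarely available in closed form, it is usually computed on a grid, with each solution serving as a warm start for the next. Rosset (2004) studied one Newton step per point of a uniform grid. Giesen et al. (2012), Mairal and Yu (2012), and Ndiaye et al. (2019) obtained grids of size $\mathcal O(\epsilon^{-1/2})$ for several classes of problems. For the $\ell_2$ penalty, Zhu and Liu (2021) counted the Newton or gradient steps needed for the entire path. Their later work (Zhu and Liu, 2023) treats a different scheme, in which an arbitrary solver runs until an accuracy test is met.

A related line of work describes the path by a differential equation (Suggala et al., 2018; Zhu and Liu, 2021). Liu and Grigas (2023) discretized such an equation and controlled the gradient norm along the interpolated path, over a bounded range of penalties and under global Lipschitz conditions.

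This article gives a simpler proof of the main results of Zhu and Liu (2021): the ODE characterization (their Theorem 1) and the accuracy and complexity guarantees (their Theorems 5, 6, 9 and 10). Let $L_n$ be a convex loss on $\mathbb R^p$. Let $C$ be differentiable and strictly increasing, with $C(0)=0$ and $C(\infty)=\infty$. The path is

$$\theta(t)=\arg\min_x F_t(x),\qquad F_t(x)=C(t)L_n(x)+\tfrac12\|x\|^2, \tag{1}$$

and we work with the *residual*

$$r_t(x)=\nabla F_t(x)=C(t)\nabla L_n(x)+x .$$

The original analysis bounds the residual at each grid point in proportion to the most recent step. That bound propagates only if no step is less than half its predecessor. Verifying this takes a long case analysis, based on a two-sided comparison of the norms of computed and exact solutions. Termination and complexity need further arguments, and most of the work is done once for each algorithm.

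We use a threshold that depends on the grid point alone. Moving to the next grid point inflates the residual to a constant multiple of the threshold, and the solver brings it back. This pattern comes from short-step interior-point methods (Nesterov and Nemirovskii, 1994). Its closest use for the $\ell_2$ penalty is by Marteau-Ferey et al. (2019), who maintain a bound on the Newton decrement in order to reach a single target penalty. Our contributions are that

- we derive the ODE characterization, including uniqueness, from one differentiation of the residual;
- we show that one short induction controls both algorithms with their published step size rules, with no comparison of successive steps from below;
- we obtain termination and both complexity bounds from one integral estimate, which also yields the two improvements stated in the abstract.

Section 2 treats the exact path, Section 3 describes the algorithms, and Section 4 states their guarantees. Section 5 concludes. All proofs are in Appendix A, and none invokes a result of Zhu and Liu.

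## 2 Properties of the solution path

Throughout, $\|\cdot\|$ is the Euclidean norm. The loss $L_n$ is convex and differentiable on an open convex domain containing $0$. The minimum in (1) is assumed to be attained, which is automatic when $L_n$ is closed. We write $\theta(\infty)$ for the minimum norm minimizer of $L_n$ when it exists. We need three standard facts.

**Lemma 1.** *Let $x,y\in\operatorname{dom}L_n$ and $0\le s\le t<\infty$. Then*

*(i) $\|x-y\|\le\|r_s(x)-r_s(y)\|\le\|r_t(x)-r_t(y)\|$, and in particular $\|x-\theta(t)\|\le\|r_t(x)\|$;*

*(ii) $F_t(x)-F_t(y)\le\frac12\|r_t(x)\|^2$;*

*(iii) $\|\theta(s)\|\le\|\theta(t)\|$, and this also holds for $t=\infty$ if $\theta(\infty)$ exists.*

**Assumption (A0).** The gradient $\nabla L_n$ is differentiable.

**Theorem 1.** *Under (A0), the path $\theta(t)$ is differentiable on $[0,\infty)$, and it is the only solution of*

$$y'(t)=-C'(t)\big[C(t)\nabla^2L_n(y(t))+I\big]^{-1}\nabla L_n(y(t)),\qquad y(0)=0. \tag{2}$$

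Equation (2) says that the residual stays constant, an idea that goes back to Davidenko (1953). Lemma 1(i) turns this into both existence and uniqueness. The proof needs neither the implicit function theorem nor the continuity of the Hessian assumed in the original statement.

## 3 Approximation of the solution path

From now on $C(t)=e^t-1$, $f_t=e^{-t}F_t$ and $f_\infty=L_n$. Fix $t_{\max}\in(0,\infty]$ and put

$$R=\|\theta(t_{\max})\|,\qquad G=\|\nabla L_n(0)\|.$$

As in the original theorems, $\theta(t_{\max})$ is assumed to exist. We take $G>0$, since otherwise the path and the iterates are all zero.

### 3.1 Grid points and linear interpolation

Both algorithms start from $t_0=0$ and $\theta_0=0$. They compute an iterate $\theta_k$ at each grid point $t_k=t_{k-1}+\alpha_k$. Write $c_k=e^{t_k}-1$. Each algorithm specifies a number $\delta>0$, a cap $0<\alpha_{\max}\le\ln2$, and a positive function $\tau(t)\le\delta e^{t/2}$. The first step satisfies $0<\alpha_1\le\alpha_{\max}$ and $c_1G\le\delta$. The later steps are

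$$\alpha_{k+1}=\min\Big\{\alpha_{\max},\ 2\alpha_k,\ \ln\Big(1+\frac{(1-e^{-t_k})\,\tau(t_k)}{\|\theta_k\|}\Big)\Big\}. \tag{3}$$

The run stops at the first $N\ge1$ for which

$$t_N>t_{\max}\qquad\text{or}\qquad 2\|\theta_N\|^2\le\delta^2c_N. \tag{4}$$

The approximate path $\tilde\theta(t)$ interpolates the iterates linearly on $[0,t_N]$ and equals $\theta_N$ afterwards. Its error is

$$E(t)=f_t(\tilde\theta(t))-f_t(\theta(t)).$$

### 3.2 Path following algorithm: Newton

**Assumption (A1).** The loss is closed and twice differentiable. There are $\beta>0$ and $\gamma_1,\gamma_2\in[0,2)$ such that, with $H=\nabla^2L_n(x)$,

$$\|\nabla L_n(x+d)-\nabla L_n(x)-Hd\|\le\beta\,d^\top H^{\gamma_1}d$$

whenever $x,x+d\in\operatorname{dom}L_n$ and $d^\top H^{\gamma_2}d\le\beta^{-2}$.

For $t>0$ define

$$w(t)=\beta^{-1}\min\{C(t)^{\gamma_1-1},\,C(t)^{\gamma_2/2}\}.$$

This is a radius of quadratic convergence for the residual.

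**Lemma 2.** *Assume (A1) and $\|r_t(x)\|\le w(t)$. Then the Newton point $x^+=x-[\nabla^2F_t(x)]^{-1}r_t(x)$ lies in $\operatorname{dom}L_n$, and $\|r_t(x^+)\|\le\|r_t(x)\|^2/w(t)$.*

The Newton method obtains $\theta_k$ from $\theta_{k-1}$ by one Newton step on $f_{t_k}$, or equivalently on $F_{t_k}$. It uses

$$\alpha_{\max}\le\tfrac1{10},\qquad \delta=c_1G,\qquad \tau(t)=\min\{\delta e^{t/2},\,w(t)/442\}.$$

With $q=\min\{2-\gamma_1,\,1-\gamma_2/2\}\in(0,1]$, the first step is required to satisfy

$$c_1G\le\sqrt\epsilon,\qquad 442\,\beta G\,c_1^{\,q}\le1. \tag{5}$$

When $C(t)\le1$ we have $w(t)=C(t)^{1-q}/\beta$, which is nondecreasing. Hence (5) gives

$$\tau(t)\ge\delta\qquad\text{for } t_1\le t\le\ln2. \tag{6}$$

### 3.3 Path following algorithm: gradient descent

**Assumption (A2).** The gradient $\nabla L_n$ is $L$-Lipschitz on $\mathbb R^p$.

Let $m\ge0$ be a strong convexity parameter of $L_n$. Then $f_{t_k}$ is $m_k$-strongly convex with $L_k$-Lipschitz gradient, where

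$$m_k=m(1-e^{-t_k})+e^{-t_k},\qquad L_k=L(1-e^{-t_k})+e^{-t_k}.$$

The next fact is a special case of Theorem 3.2 of Taylor et al. (2018). We include its proof.

**Lemma 3.** *Assume (A2) and $0<\eta_k\le2/(m_k+L_k)$. Then $x^+=x-\eta_k\nabla f_{t_k}(x)$ satisfies $\|r_{t_k}(x^+)\|\le(1-\eta_km_k)\|r_{t_k}(x)\|$.*

The gradient descent method obtains $\theta_k$ from $\theta_{k-1}$ by $n_k\ge1$ such steps. It uses

$$\alpha_{\max}=\ln2,\qquad\delta=\sqrt\epsilon,\qquad\tau(t)=\delta e^{t/2}.$$

We ask only that

$$(1-\eta_1m_1)^{n_1}\le\tfrac23,\qquad(1-\eta_km_k)^{n_k}\le\tfrac29\quad(k\ge2). \tag{7}$$

Zhu and Liu (2021) impose a stronger condition. With $\xi_k=1-2m_kL_k\eta_k/(m_k+L_k)$, it reads

$$\xi_1^{n_1}\le\frac1{10m_1L_1},\qquad \xi_k^{n_k}\le\frac1{24\max\{1,L_k/m_{k-1}\}}\quad(k\ge2). \tag{8}$$

### 3.4 Discussion and connections

Rules (3) and (4) are those of Zhu and Liu (2021), written in a common notation. For the Newton method, the two entries in $\tau$ produce the two logarithmic terms of their rule, and $442$ is their constant $C_2$.

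Their Theorem 5 prints the exponent $-q$ in the bound on $\alpha_1$, whereas its proof uses the inequality corresponding to $-1/q$. Condition (5) is weaker than the corrected bound, and it does not involve the largest eigenvalue of $\nabla^2L_n(0)$. It also follows from the printed bound when $q=1$ or when $\epsilon$ is small.

## 4 Solution path approximation-error bounds

The next three propositions apply to the Newton method under (A1) and (5), and to gradient descent under (A2) and (7). The $\mathcal O$ notation refers to $\delta\to0$ or $\epsilon\to0$, with the loss, $t_{\max}$ and $\alpha_{\max}$ fixed. The first proposition is the invariant on which the others rest.

**Proposition 1.** *Every iterate $\theta_k$ with $k\ge1$ lies in $\operatorname{dom}L_n$ and satisfies*

$$\|r_{t_k}(\theta_k)\|\le\tfrac23\min\{\tau(t_k),\,c_kG\},\qquad\|\theta_k\|\le\tfrac53c_kG. \tag{9}$$

**Proposition 2.** *Suppose the run stops at $N$. Then $E(t)\le49\delta^2$ on $[0,t_N]$. If $t_N<t_{\max}$, then*

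$$E(t)\le\frac{\delta^2}2+\frac{R^2+G^2}{2c_N}\qquad\text{for }t_N<t\le t_{\max}.$$

*In that case $c_N\ge\mu/\delta^2$, where $\mu>0$ depends only on $L_n$, provided that*

$$c_1\ge\min\{20\delta^2/G^2,\ 1/20\}. \tag{10}$$

**Proposition 3.** *The run stops, and $t_N=\mathcal O(\ln\delta^{-1})$. For the Newton method, $N=\mathcal O(\delta^{-1}+\delta^{-2\sigma})$ with $\sigma=\max\{0,1-\gamma_1\}$. For gradient descent, $\sum_{k=1}^Ne^{t_k}=\mathcal O(\delta^{-2})$, uniformly in $\alpha_1$.*

Put $M=49+(R^2+G^2)/(2\mu)$. This constant depends only on $L_n$ and $t_{\max}$.

### 4.1 Newton method

**Theorem 2.** *Assume (A1). For every $\epsilon>0$ and every first step satisfying (5), the Newton method stops and*

$$\sup_{0\le t\le t_{\max}}E(t)\le M\delta^2\le M\epsilon .$$

*If $\alpha_1$ is of order $\sqrt\epsilon$, as its largest admissible value is, then the number of Newton steps is $\mathcal O(\epsilon^{-1/2})$ for $\gamma_1\ge1/2$, and $\mathcal O(\epsilon^{\gamma_1-1})$ for $\gamma_1<1/2$.*

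This gives Theorems 5 and 6 of Zhu and Liu (2021), including $t_{\max}=\infty$. Their count assumes $\gamma_1\ge1$, and they leave $\gamma_1<1$ open. The requirement $\alpha_1\asymp\sqrt\epsilon$ is implicit in their count, because the run depends on $\epsilon$ only through $\alpha_1$.

### 4.2 Gradient descent method

**Theorem 3.** *Assume (A2) and $0<\eta_k\le2/(m_k+L_k)$. Condition (8) implies (7). Under (7), the gradient descent method stops for every $\epsilon>0$. If (10) also holds, then*

$$\sup_{0\le t\le t_{\max}}E(t)\le M\epsilon .$$

*Suppose that $\eta_k\ge\eta$ for a fixed $\eta>0$, for instance $\eta_k=\min\{1,1/L\}$. Then the total number of gradient steps is*

*(i) $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ for the smallest $n_k$ satisfying (8);*

*(ii) $\mathcal O(\epsilon^{-1})$ for $n_k=\lceil2/(\eta_km_k)\rceil$, which satisfies (7).*

This gives Theorems 9 and 10 of Zhu and Liu (2021), and part (ii) removes their logarithm.

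Condition (10) holds for the largest admissible first step, $c_1=\min\{1,\sqrt\epsilon/G\}$. The original statement puts no lower bound on $\alpha_1$, but one of this order is necessary. Indeed, (9) shows that

$$c_1\le\delta^2/(6G^2)\quad\Longrightarrow\quad2\|\theta_1\|^2\le\delta^2c_1\quad\Longrightarrow\quad N=1. \tag{11}$$

With such a first step, $\tilde\theta(t)\to0$ as $\epsilon\to0$. Thus $E(t)$ has a positive limit at each fixed $t>0$.

## 5 Discussion

The exact path is the curve on which the residual vanishes, and both algorithms stay in the region (9) around it. The solver enters the analysis only through the factor by which it reduces the residual, so the same argument is available for other solvers.

We have not reproved the intermediate bounds of Zhu and Liu (2021) for general grids, or their corollary on line searches. The main theorems do not need them. We have also made no attempt to optimize the constant $49$.

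## Appendix A. Proofs of main results

**Proof of Lemma 1.** Put $d=x-y$ and $g=\nabla L_n(x)-\nabla L_n(y)$. Convexity gives $\langle g,d\rangle\ge0$, so $\|cg+d\|^2$ is nondecreasing in $c\ge0$. Together with $r_t(\theta(t))=0$, this proves (i). Part (ii) follows from

$$F_t(y)\ge F_t(x)+\langle r_t(x),y-x\rangle+\tfrac12\|y-x\|^2\ge F_t(x)-\tfrac12\|r_t(x)\|^2 .$$

For (iii) we may take $0<s<t\le\infty$. The point $\theta(t)$ minimizes $L_n+\|\cdot\|^2/(2C(t))$, and likewise for $s$. Comparing each minimizer with the other and adding gives

$$\big(1/C(s)-1/C(t)\big)\big(\|\theta(s)\|^2-\|\theta(t)\|^2\big)\le0. \qquad\blacksquare$$

**Proof of Theorem 1.** Along any differentiable curve $y$ in the domain,

$$\frac{d}{dt}r_t(y(t))=C'(t)\nabla L_n(y(t))+\big[C(t)\nabla^2L_n(y(t))+I\big]y'(t).$$

This vanishes at $t$ exactly when $y$ satisfies the differential equation in (2) at $t$. A solution of (2) therefore has $r_t(y(t))=r_0(0)=0$ for all $t$, so it equals $\theta(t)$.

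Conversely, fix $t\ge0$ and let $v$ be the right side of (2) evaluated at $\theta(t)$. Along the line $y(s)=\theta(t)+(s-t)v$, the residual and its derivative both vanish at $s=t$. By Lemma 1(i),

$$\|\theta(s)-\theta(t)-(s-t)v\|\le\|r_s(y(s))\|=o(|s-t|).$$

Hence $\theta'(t)=v$. $\blacksquare$

**Proof of Lemma 2.** Write $c=C(t)$, $r=r_t(x)$, $H=\nabla^2L_n(x)$ and $d=-(I+cH)^{-1}r$. As in Zhu and Liu (2021), we estimate in an eigenbasis of $H$. Since $(c\lambda)^\gamma\le(1+c\lambda)^2$ for $\lambda\ge0$ and $\gamma\in[0,2]$,

$$d^\top H^\gamma d\le c^{-\gamma}\|r\|^2 .$$

In particular, $d^\top H^{\gamma_2}d\le\beta^{-2}$.

Let $S=\{s\in[0,1]:x+sd\in\operatorname{dom}L_n\}$. This is a relatively open interval containing $0$. By (A1), $\nabla L_n(x+sd)$ is bounded on $S$, and hence so is $L_n(x+sd)$. Because $L_n$ is closed, $S$ is also closed, so $S=[0,1]$. Now (A1) gives

$$\|r_t(x+d)\|=c\,\|\nabla L_n(x+d)-\nabla L_n(x)-Hd\|\le\beta c^{1-\gamma_1}\|r\|^2\le\|r\|^2/w(t). \qquad\blacksquare$$

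**Proof of Lemma 3.** Put $d=x^+-x$ and $g=\nabla f_{t_k}(x^+)-\nabla f_{t_k}(x)$. An $m_k$-strongly convex function with $L_k$-Lipschitz gradient satisfies $\|g\|\ge m_k\|d\|$ and

$$(m_k+L_k)\langle g,d\rangle\ge m_kL_k\|d\|^2+\|g\|^2$$

(Nesterov, 2004, Theorem 2.1.12). Therefore

$$\|d-\eta_kg\|^2\le\xi_k\|d\|^2-\eta_k\Big(\frac2{m_k+L_k}-\eta_k\Big)\|g\|^2\le(1-\eta_km_k)^2\|d\|^2 .$$

The claim follows because $d=-\eta_ke^{-t_k}r_{t_k}(x)$ and $d-\eta_kg=-\eta_ke^{-t_k}r_{t_k}(x^+)$. $\blacksquare$

**Proof of Proposition 1.** Lemma 1(i) with $y=0$ gives $\|\theta_k\|\le\|r_{t_k}(\theta_k)\|+c_kG$. So the first bound in (9) implies the second. We prove the first by induction, writing $b_k=\min\{\tau(t_k),c_kG\}$.

We have $\|r_{t_1}(0)\|=c_1G\le\delta\le\tau(t_1)$, using (6) for the Newton method. Thus $\|r_{t_1}(0)\|=b_1$. The Newton step multiplies this norm by at most $1/442$, and gradient descent multiplies it by at most $2/3$. This settles $k=1$.

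Assume (9) for $k$. Put $u=e^{\alpha_{k+1}/2}\in[1,\sqrt2]$ and $\kappa=c_{k+1}/c_k$, so that $\kappa-1=(u^2-1)/(1-e^{-t_k})$. Rule (3) implies $t_k\ge\alpha_k\ge\alpha_{k+1}/2$. This and the last entry of (3) give

$$\kappa\le1+u+u^2,\qquad(\kappa-1)\|\theta_k\|\le\tau(t_k).$$

For $t\in[t_k,t_{k+1}]$ we use the identity

$$r_t(\theta_k)=\frac{C(t)}{c_k}\,r_{t_k}(\theta_k)-\Big(\frac{C(t)}{c_k}-1\Big)\theta_k ,$$

which also underlies the original analysis. By (9), the norm of the right side is at most $(\frac23\kappa+1)\tau(t_k)$, and also at most $\frac73\kappa c_kG$. Since $(u-1)(2u-5)\le0$, we have $\frac23\kappa+1\le3u$. Hence

$$\|r_t(\theta_k)\|\le3\min\{u\,\tau(t_k),\,c_{k+1}G\}\qquad\text{for }t_k\le t\le t_{k+1}. \tag{12}$$

For gradient descent, $u\tau(t_k)=\tau(t_{k+1})$, so (12) bounds the starting residual by $3b_{k+1}$. Lemma 3 and (7) reduce it to $\frac23b_{k+1}$.

For the Newton method, $u\le1.1$ and $\kappa\le3.31$. Both exponents in $w$ are at least $-1$, so $\tau(t_k)\le\kappa\tau(t_{k+1})$. The starting residual is then at most $11b_{k+1}\le11w(t_{k+1})/442$. Lemma 2 puts $\theta_{k+1}$ in the domain and reduces the residual to $\frac{121}{442}b_{k+1}<\frac23b_{k+1}$. $\blacksquare$

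**Proof of Proposition 2.** Let $t\in[t_k,t_{k+1}]$ with $0\le k<N$, and put $D=\delta e^{t_{k+1}/2}$. Then $\|r_t(\theta_k)\|\le3D$, by (12) if $k\ge1$ and by $c_1G\le\delta$ if $k=0$. Lemma 1(i) and (9) give

$$\|r_t(\theta_{k+1})\|\le\|r_t(\theta_k)\|+\|r_{t_{k+1}}(\theta_{k+1})-r_{t_{k+1}}(\theta_k)\|\le7D .$$

By Lemma 1(ii), both iterates have suboptimality at most $\frac{49}2e^{-t}D^2\le49\delta^2$ for $f_t$. By convexity, so does $\tilde\theta(t)$.

Now let $t_N<t\le t_{\max}$, and write $r=r_{t_N}(\theta_N)$. Lemma 1(ii) at $t_N$, together with Lemma 1(iii), gives

$$L_n(\theta_N)+\frac{\|\theta_N\|^2}{2C(t)}\le\frac{F_{t_N}(\theta_N)}{c_N}\le L_n(\theta(t))+\frac{R^2+\|r\|^2}{2c_N}.$$

Multiplying by $1-e^{-t}\le1$, we obtain

$$E(t)\le(R^2+\|r\|^2)/(2c_N). \tag{13}$$

By (9), $\|r\|^2\le\delta^2c_N$ if $c_N\ge1$, and $\|r\|^2\le G^2$ otherwise. This proves the second bound.

It remains to bound $c_N$ under (10). If $c_1\ge1/20$, then $\delta^2c_N\ge c_1^3G^2\ge G^2/8000$. Otherwise $c_NG^2\ge20\delta^2$. The gradient of a differentiable convex function is continuous, so there is $\rho>0$ such that $\|\nabla L_n(x)\|\ge\frac56G$ whenever $\|x\|\le\rho$. If $\|\theta_N\|\le\rho$, then (9) gives

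$$\|\theta_N\|\ge c_N\|\nabla L_n(\theta_N)\|-\|r\|\ge c_NG/6 ,$$

and so $2\|\theta_N\|^2\ge c_N^2G^2/18>\delta^2c_N$. This contradicts (4), since $t_N<t_{\max}$. Hence $\|\theta_N\|>\rho$, and (4) gives $\delta^2c_N\ge2\rho^2$. Take $\mu=\min\{2\rho^2,\,G^2/8000\}$. $\blacksquare$

**Proof of Proposition 3.** Allow $N=\infty$ for now. For $1\le k<N$, neither test in (4) holds. Lemma 1 and (9) then give

$$\frac{\delta(e^{t_k/2}-1)}{\sqrt2}\le\delta\sqrt{\frac{c_k}2}<\|\theta_k\|\le\|\theta(t_k)\|+\tfrac23\delta e^{t_k/2}\le R+\tfrac23\delta e^{t_k/2}. \tag{14}$$

Since $1/\sqrt2-2/3>1/25$, it follows that $\delta e^{t_k/2}\le25(R+\delta)$ and $\|\theta_k\|\le18(R+\delta)$.

Put $K=36(R+G+\delta)$ and $T=2\ln(K/\delta)$. As steps are at most $\ln2$, every grid point lies in $[0,T]$. Moreover, for $1\le k<N$, we have $\tau(t_k)\le K$, and by (9),

$$\frac{\|\theta_k\|}{1-e^{-t_k}}=\|\theta_k\|+\frac{\|\theta_k\|}{c_k}\le K .$$

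For $z\in[0,1]$, both $\alpha_{\max}$ and $\ln(1+z)$ are at least $\alpha_{\max}z$. So (3) gives $\alpha_{k+1}\ge\min\{2\alpha_k,\ \alpha_{\max}\tau(t_k)/K\}$. Define

$$h(t)=\frac{\alpha_{\max}}K\min\Big\{\frac{\delta e^{t/2}}2,\ \frac{e^{-\sigma t}}{442\beta}\Big\},$$

omitting the second entry for gradient descent. Then $h(t)\le\alpha_{\max}\tau(t)/K$ for $t\ge t_1$. For the Newton method this uses (6) when $t\le\ln2$, and $w(t)\ge e^{-\sigma t}/\beta$ when $t\ge\ln2$.

We also have $h(t)\le2h(t_k)$ on $[t_k,t_{k+1}]$. Induction therefore gives

$$\alpha_{k+1}\ge\min\{2^k\alpha_1,\ h(t_k)\}\qquad\text{for }0\le k<N.$$

Let $k_0=\lceil\log_2(1/\alpha_1)\rceil$. For $k_0\le k<N$ we have $2^k\alpha_1\ge1>\alpha_{k+1}$, so

$$1\le\frac{\alpha_{k+1}}{h(t_k)}\le2\int_{t_k}^{t_{k+1}}\frac{dt}{h(t)}. \tag{15}$$

Summing shows that $N\le k_0+2\int_0^Tdt/h(t)<\infty$, and $t_N\le T=\mathcal O(\ln\delta^{-1})$.

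By (11), either $N=1$, in which case the remaining claims are trivial, or $k_0=\mathcal O(\ln\delta^{-1})$. For the Newton method,

$$N\le k_0+\frac{2K}{\alpha_{\max}}\Big(\frac4\delta+442\beta\int_0^Te^{\sigma t}\,dt\Big)=\mathcal O(\delta^{-1}+\delta^{-2\sigma}).$$

For gradient descent, note that $t_k\le2^k\alpha_1\le2$ when $k\le k_0$, and that $e^{t_{k+1}}\le2e^t$ on $[t_k,t_{k+1}]$. Thus (15) gives

$$\sum_{k=1}^Ne^{t_k}\le e^2k_0+4\int_0^T\frac{e^t\,dt}{h(t)}\le e^2k_0+\frac{16K^2}{\alpha_{\max}\delta^2}. \qquad\blacksquare$$

**Proof of Theorem 2.** Here $\delta/G=c_1$, so (10) reads $c_1\ge\min\{20c_1^2,1/20\}$, which always holds. Apply Propositions 2 and 3, noting that $\alpha_1\asymp\sqrt\epsilon$ gives $\delta\asymp\sqrt\epsilon$. $\blacksquare$

**Proof of Theorem 3.** From $\eta_k\le2/(m_k+L_k)$ and $m_k\le L_k$ we get

$$(1-\eta_km_k)^2\le\xi_k\le1-\eta_km_k .$$

Also $L_1\ge m_1\ge1/2$. So (8) bounds the two factors in (7) by $\sqrt{2/5}<2/3$ and $1/\sqrt{24}<2/9$. Termination and accuracy now follow from Propositions 3 and 2.

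For the counts, we use $e^{-t_k}\le m_k\le L_k\le\max\{1,L\}$ and $\xi_k\le e^{-\eta m_k}$. In case (i) these give $n_k=\mathcal O((1+t_k)e^{t_k})$. In case (ii), $n_k\le3e^{t_k}/\eta$, and (7) holds because $e^{-2}<2/9$. Summing over $k$ with Proposition 3 gives both bounds. $\blacksquare$

## Appendix B. The constant in the error bound

The original proofs bound the error beyond $t_N$ by a multiple of $\epsilon R^2/\|\theta(t_N)\|^2$, and they do not estimate this ratio. Our argument recovers that form as well when $c_N\ge1$, which under (10) holds once $\delta^2\le\mu$. In that case (4), (9) and Lemma 1(i) give $\|\theta(t_N)\|\le2\delta\sqrt{c_N}$. Then (13) yields $E(t)\le3\delta^2R^2/\|\theta(t_N)\|^2$.

The dependence of $M$ on the loss cannot be removed. Run gradient descent with $t_{\max}=\infty$ and a fixed $\epsilon$ on

$$L_n(x)=\tfrac12(x_1-1)^2+\tfrac12(\lambda x_2-1)^2,\qquad\lambda\downarrow0 .$$

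Here $\|\theta(t)\|\le1+\lambda e^t$, so (14) gives $\delta e^{t_k/2}\le25(1+\lambda e^{t_k}+\delta)$ for $k<N$. Since steps are at most $\ln2$, the stopping time $t_N$ stays bounded as $\lambda\to0$. By (4), so does $\theta_N$. Hence $\liminf_{\lambda\to0}E(\infty)\ge1/2$, however small $\epsilon$ is.
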